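\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Minimax and Polylogarithmic Approximate Regret for\\ Multi-Agent Reinforcement Learning with Submodular Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ cooperating agents with unknown independent dynamics and a monotone submodular team reward, with $S$ states, $A$ actions, horizon $H$ and $T$ episodes. Chen et al.\ bounded the $1/2$-regret in this model by $\tilde O(KSH^2\sqrt{AT}+K^2S^2AH^3)$. We show that the minimax $\alpha$-regret is $\tilde\Theta(\min\{HT,KSAH^2\})$ for every fixed $\alpha\in(0,1-1/e)$, including $\alpha=1/2$, and we attain it in polynomial time. At $\alpha=1-1/e$, the largest constant ratio possible in polynomial time under standard complexity assumptions, we obtain regret $\tilde O(\min\{\sqrt{KSAH^3T},K^3S^2A^2H^2\}+KS^3AH^3)$. Both upper bounds are polylogarithmic in $T$. The algorithms execute local policies and compete with the optimal centralized policy.
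\end{abstract}

\section{Introduction}
In cooperative multi-agent reinforcement learning (MARL), a team learns to act in an unknown environment for a common reward. In surveillance and mapping tasks the contributions of the agents overlap, and a submodular function is a natural model of that reward. Chen, Qian, Xing, Zhou and Crawford \cite{chen} formalized this setting as MARL with Submodular Rewards (MARLS). Exact planning is NP-hard, so they measure a learner by its $\alpha$-regret $\Reg_{T,\alpha}$, the cumulative shortfall from an $\alpha$ fraction of the optimal value. Their main theorem states that the algorithm \texttt{UCB-GVI} satisfies, with high probability,
\begin{equation}\label{eq:old}
\Reg_{T,1/2}=\tilde O\big(KSH^2\sqrt{AT}+K^2S^2AH^3\big).
\end{equation}

This leaves open both the ratio and the rate. Static submodular maximization admits the ratio $1-1/e$. For one agent, \eqref{eq:old} exceeds the minimax rate by $\sqrt{SH}$, and no lower bound on the $\alpha$-regret accompanies it. The main obstacle to a sharper analysis is that an agent's marginal reward changes as its teammates learn, and may depend on the very samples with which the agent estimates its dynamics.

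Our contributions are the following.
\begin{enumerate}
\item In Section~\ref{sec:color} we give a polynomial-time algorithm with $\Reg_{T,1-1/e-\gamma}=\tilde O(KSAH^2/\gamma^2)$ (Theorem~\ref{thm:color}). In particular, the right side of \eqref{eq:old} can be replaced by $\tilde O(KSAH^2)$. The $\sqrt T$ term disappears and the other term shrinks by a factor $KSH$.
\item We prove a matching lower bound $\Omega(\min\{HT,KSAH^2\})$ for every fixed $\alpha>0$ (Theorem~\ref{thm:lower}). It also applies to centralized learners with unlimited computation.
\item In Section~\ref{sec:opt} we reach the ratio $1-1/e$ itself (Theorem~\ref{thm:opt}). The $\sqrt T$ term of our bound is smaller than that of \eqref{eq:old} by $\sqrt{KSH}$, and up to logarithms it is capped by a polynomial that does not involve $T$.
\end{enumerate}

\section{Related Work}
\subsection{Multi-Agent Reinforcement Learning}
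Decentralized planning with submodular rewards was studied by Kumar et al.\ \cite{kumar}. Zolfimoselo et al.\ \cite{zolf} extend the greedy planner of \cite{chen} to trajectory rewards with known dynamics, and recover the ratio $1/2$ for time-additive rewards. Liu et al.\ \cite{liu} prove stagewise $1/2$ guarantees, with a benchmark evaluated at the learner's own states. To our knowledge, \eqref{eq:old} is the best previous regret bound for MARLS.

\subsection{Submodular Maximization under Matroid Constraint}
The greedy algorithm achieves $1/2$ \cite{fnw}, continuous greedy achieves $1-1/e$ \cite{ccpv}, and any larger constant is NP-hard \cite{feige}. We borrow two devices from this literature. The random colors of Section~\ref{sec:color} come from \textsc{TabularGreedy} of Golovin, Krause and Streeter \cite{gks}. The weight $e^{z-1}$ of Section~\ref{sec:opt} comes from non-oblivious local search \cite{fw} and its continuous form \cite{boost}, which has been applied to multi-agent coordination without state dynamics \cite{maspl}. We measure marginal gains against a random set that may already contain the element, as in measured continuous greedy \cite{fns}. Appendix~\ref{app:related} discusses the single-agent literature.

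\section{Preliminaries}
We use the model of \cite{chen} without further assumptions.

\subsection{Multi-Agent MDP with Submodular Reward}
There are $K$ agents with state space $\mS$ and action space $\mA$, of sizes $S$ and $A$. At step $h\in[H]$, agent $i$ occupies a pair $(s_h^i,a_h^i)$ and moves to a state drawn from the unknown distribution $P_{i,h}(\cdot\mid s_h^i,a_h^i)$, independently of the other agents. The team receives $f(\{(s_h^i,a_h^i):i\in[K]\})$. The function $f:2^{\mS\times\mA}\to[0,1]$ is monotone, submodular and available through a value oracle.

\subsection{Episode Dynamics}
Every episode begins in the same joint state. Let $V^\pi$ be the expected return of a joint policy $\pi$, let $\pi^*$ be an optimal joint policy, and put $V^*=V^{\pi^*}$. A policy is \emph{decomposable} if each agent independently follows a Markov policy of its own state. The policy $\pi^*$ need not be decomposable.

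\begin{definition}[\cite{chen}]
If $\pi^k$ is executed in episode $k$, the $\alpha$-regret is $\Reg_{T,\alpha}=\sum_{k=1}^T(\alpha V^*-V^{\pi^k})$.
\end{definition}

Let $\mX=[H]\times\mS\times\mA$ and $D=|\mX|=SAH$. For a single agent with initial state $\bar s$ and for $x=(h,s,a)$, let $P_x$ be the next-state distribution. We write $P_xv$ and $\Var_xv$ for the mean and variance of $v$ under $P_x$. The \emph{occupancy measure} of a Markov policy lists its probabilities of visiting each $x$. Occupancy measures are exactly the nonnegative solutions of the flow equations
\[
\sum_a u(1,s,a)=\I[s=\bar s],\qquad \sum_{a'}u(h+1,s',a')=\sum_{s,a}u(h,s,a)P_{h,s,a}(s').
\]
Hence, for all functions $v_1,\dots,v_H$ on $\mS$ and $v_{H+1}=0$,
\begin{equation}\label{eq:flow}
\sum_{x=(h,s,a)}u(x)\,\big(v_h(s)-P_xv_{h+1}\big)=v_1(\bar s).
\end{equation}
Let $u_i(x)$ be the probability that agent $i$ visits $x$ under $\pi^*$. Its transitions depend only on its own pair, so $u_i$ is an occupancy measure of its local MDP.

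\subsection{Submodular Rewards}
Write $\Delta f(Z,y)=f(Z\cup\{y\})-f(Z)$. This is nonnegative and nonincreasing in $Z$. Let $O_h$ be the random set of pairs occupied at step $h$ under $\pi^*$. By submodularity, every fixed set $Z$ satisfies
\begin{equation}\label{eq:cover}
\sum_{i}\sum_{y\in\mS\times\mA}u_i(h,y)\,\Delta f(Z,y)\ \ge\ \E f(O_h\cup Z)-f(Z).
\end{equation}

Fix $\delta\in(0,1)$ and let $\iota=\lceil c_0\log(2KSAHT/\delta)\rceil$ for a large absolute constant $c_0$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $(2KSAHT\iota)^{O(1)}e^{-\iota}$. For large $c_0$, all such events below hold together with probability at least $1-\delta$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\iota$.

\section{Main Results}

\subsection{Computational Challenges and Single-Agent Learners}\label{sec:single}
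When $S=H=1$, MARLS contains maximum $K$-coverage. Fix $\alpha>1-1/e$ and $c>0$. A polynomial-time learner with $\Reg_{T,\alpha}\le\mathrm{poly}(K,S,A,H)\,T^{1-c}$, run for polynomially many episodes, would beat the threshold of \cite{feige} and imply $\mathrm{NP}\subseteq\mathrm{BPP}$. We therefore design algorithms for $\alpha\le1-1/e$.

Both algorithms are built from learners for the following single-agent problem, which lasts $n\le T$ rounds. In round $k$ the learner picks a Markov policy $\pi_k$, whose true occupancy measure is $d_k$. A reward $g_k\in[0,1]^{\mX}$ is fixed, a fresh trajectory $\tau_k$ of $\pi_k$ is drawn, and the learner observes both. Rewards are \emph{oblivious} if they are deterministic. They are \emph{adaptive} if $g_k$ may depend on everything that precedes $\tau_k$. Given $\eta\in(0,1/2]$, we want a guarantee
\begin{equation}\label{eq:single}
\sum_k\ip{u}{g_k}\le(1+C_1\eta)\sum_k\ip{d_k}{g_k}+\mathsf E\qquad\text{for every occupancy measure }u.
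\end{equation}
The multiplicative form matters. The marginal rewards of all agents will add up to at most the team's value, so the factor $1+C_1\eta$ is paid once and not $K$ times.

\paragraph{Algorithm description.}
Our first learner is Algorithm~\ref{alg:vsvi}. For each $x$ it keeps a counter $N(x)$ and a buffer of next states. The buffer is cut into consecutive batches $j=0,1,\dots$. Batch $j$ consists of a training list $B_{x,j}$ and test lists $B_{x,j,\ell}$ for $0\le\ell<\iota$. These lists are disjoint, and each holds $2^j$ pairs of buffer entries. Batch $j$ is \emph{current} when $16\iota2^j\le N(x)<16\iota2^{j+1}$. Entries not yet collected are read as an arbitrary state. Define
\[
\lambda=\frac{\eta}{8H},\qquad \beta_j=\frac{3}{\lambda2^j},\qquad
M_\theta(B,v)=\frac1{|B|}\sum_{(y,y')\in B}\Big[v(y)+\frac\theta2\big(v(y)-v(y')\big)^2\Big].
\]
The learner doubles a bonus whenever a test list rejects its estimate, and it then discards that list. The tests guarantee optimism, and a counting argument shows that the bonuses stay small on average.

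\begin{algorithm}[ht]
\caption{\texttt{Validated Soft Value Iteration (VSVI)}}\label{alg:vsvi}
\begin{algorithmic}[1]
\STATE Let $\pi_1$ be uniform. Set all counters $N(x)$ and levels $\ell_{x,j}$ to $0$.
\FOR{$k=1$ to $n$}
\STATE Execute $\pi_k$, observe $\tau_k$ and $g_k$, and set $V_{k,H+1}=0$.
\FOR{$h=H$ down to $1$}
\FOR{each $x=(h,s,a)$}
\IF{$x$ has no current batch}
\STATE $Q_k(x)\gets H-h+1$
\ELSE
\STATE Let $j$ be the current batch. Write $v=V_{k,h+1}$, and write $\ell$ for $\ell_{x,j}$.
\STATE \textbf{while} $M_{3\lambda}(B_{x,j},v)+2^\ell\beta_j<M_\lambda(B_{x,j,\ell},v)+\iota\beta_j$ \textbf{do} increase $\ell_{x,j}$ by one
\STATE $Q_k(x)\gets\min\{H-h+1,\ g_k(x)+M_{3\lambda}(B_{x,j},v)+2^\ell\beta_j\}$
\ENDIF
\ENDFOR
\STATE $V_{k,h}(s)\gets\lambda^{-1}\log\sum_a\pi_{k,h}(a|s)e^{\lambda Q_k(h,s,a)}$ for all $s$
\STATE $\pi_{k+1,h}(a|s)\gets\pi_{k,h}(a|s)\,e^{\lambda(Q_k(h,s,a)-V_{k,h}(s))}$ for all $s,a$
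\ENDFOR
\STATE Toss a fair coin. On heads, increase $N(x)$ by one for each $x\in\tau_k$. On tails, append the observed next state to the buffer of each $x\in\tau_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\emph{Fixed-width} \texttt{VSVI} omits the tests and replaces $2^\ell$ by a sufficiently large constant multiple of $S\iota$.

\begin{lemma}\label{lem:vsvi}
W.h.p., \eqref{eq:single} holds with $C_1=2$ and
\begin{enumerate}
\item[(a)] $\mathsf E=O(SAH^2\iota^4/\eta)$, for \texttt{VSVI} with oblivious rewards;
\item[(b)] $\mathsf E=O(S^2AH^2\iota^3/\eta)$, for fixed-width \texttt{VSVI} with adaptive rewards.
\end{enumerate}
\end{lemma}

Our second learner, \texttt{Corrected Mirror Ascent (CMA)}, replaces the extra factor $S$ in (b) by an additive term. It evaluates its policy in a plausible model, and cancels the first-order error of that model using the temporal differences along $\tau_k$. It is specified in Appendix~\ref{app:cma}.

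\begin{lemma}\label{lem:cma}
With adaptive rewards, \texttt{CMA} satisfies \eqref{eq:single} w.h.p., with an absolute constant $C_1$ and $\mathsf E=O(\iota^2(SAH^2/\eta+S^3AH^3))$.
\end{lemma}

These learners run in polynomial time. Both lemmas are proved in Appendix~\ref{app:single}.

\subsection{Minimax Regret for Ratios below $1-1/e$}\label{sec:color}
\paragraph{Algorithm description.}
Algorithm~\ref{alg:color} gives each agent one learner for each of $m$ colors. Color--agent pairs $(c,i)$ are ordered lexicographically. In every episode each agent draws a color, and is credited with its marginal gain over the agents that precede it. An episode uses $O(KSAH)$ oracle calls.

\begin{algorithm}[ht]
\caption{\texttt{Colored Greedy Learning}}\label{alg:color}
\begin{algorithmic}[1]
\STATE Set $m=\lceil1/\gamma\rceil$ and $\eta=\gamma/10$. Create a copy of \texttt{VSVI} for each $(c,i)\in[m]\times[K]$.
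\FOR{$k=1$ to $T$}
\STATE Draw independent uniform colors $c_1^k,\dots,c_K^k\in[m]$.
\STATE Each agent $i$ executes the policy of learner $(c_i^k,i)$.
\STATE Define $g^k_{c,i}(h,y)=\Delta f\big(\{(s_h^j,a_h^j):j\ne i,\ (c_j^k,j)<(c,i)\},\,y\big)$.
\STATE Give learner $(c_i^k,i)$ the trajectory of agent $i$ and the reward $g^k_{c_i^k,i}$. The other learners are idle.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Technical overview.}
Information passes only from earlier learners to later ones. After conditioning on the colors and on its predecessors, each learner therefore faces oblivious rewards, and Lemma~\ref{lem:vsvi}(a) applies. Each color closes about a $1/m$ fraction of the remaining gap to $V^*$. The multiplicative loss in \eqref{eq:single} is absorbed by $\gamma$, and only the additive terms remain.

\begin{theorem}\label{thm:color}
Let $0<\gamma<1-1/e$. With probability at least $1-\delta$, Algorithm~\ref{alg:color} satisfies
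\[
\Reg_{T,\,1-1/e-\gamma}=O\big(KSAH^2\iota^4/\gamma^2\big).
\]
In particular, $\gamma=1/2-1/e$ gives $\Reg_{T,1/2}=O(KSAH^2\iota^4)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1]$, $S\ge4$, $A\ge2$, $H\ge4$ and $AH\ge160/\alpha$. For all $K$ and $T$ and every learning algorithm, some MARLS instance has
\[
\E\,\Reg_{T,\alpha}\ge\frac{\alpha^2}{5120}\min\{HT,\ KSAH^2\}.
\]
\end{theorem}

The proofs are in Appendix~\ref{app:color}. Since $\Reg_{T,\alpha}\le HT$ always, taking $\delta=1/(2T)$ turns Theorem~\ref{thm:color} into a bound in expectation. Thus, for each fixed $\alpha<1-1/e$ and in the parameter range of Theorem~\ref{thm:lower}, the minimax expected $\alpha$-regret is $\tilde\Theta(\min\{HT,KSAH^2\})$ for every $T$.

\subsection{Learning at the Ratio $1-1/e$}\label{sec:opt}
\paragraph{Algorithm description.}
Algorithm~\ref{alg:sub} uses one learner per agent and plays each joint policy twice. A random subset of the first episode's trajectories defines a reward common to all agents. The second episode supplies the trajectories from which they learn. If $T$ is odd, the last episode is played arbitrarily.

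\begin{algorithm}[ht]
\caption{\texttt{Subsampled Marginal Learning}}\label{alg:sub}
\begin{algorithmic}[1]
\FOR{$t=1$ to $\lfloor T/2\rfloor$}
\STATE Execute the decomposable policy $\pi^{(t)}$ formed by the $K$ learners, and record the pairs $(s_h^i,a_h^i)$.
\STATE Draw $z$ uniformly from $[0,1]$. Put each agent in a set $R$ independently with probability $z$.
\STATE Set $g_t(h,y)=e^{z-1}\Delta f\big(\{(s_h^i,a_h^i):i\in R\},\,y\big)$.
\STATE Execute $\pi^{(t)}$ again. Give each learner $g_t$ and its agent's new trajectory.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Technical overview.}
The usual non-oblivious analysis gives exactly $1-1/e$, which leaves no room for the multiplicative loss in \eqref{eq:single}. We show that it always has a margin. If an agent visits a pair often, that pair may already lie in the subsample, which lowers the agent's own marginal reward. Rarely visited pairs are all absent with probability at least $1/2$, so they cannot duplicate all of the optimal team's value. The next lemma combines the two cases.

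\begin{lemma}\label{lem:margin}
Let $\zeta=1/(2eK(K+1)SA)$. Let $\pi$ be decomposable with occupancy measures $d_1,\dots,d_K$, and let $g$ be generated from $\pi$ as in Algorithm~\ref{alg:sub}. Then $\E\sum_i\ip{d_i}{g}\le V^\pi$, and
\[
\E\sum_i\ip{u_i-d_i}{g}\ \ge\ (1-\zeta)\big[(1-1/e)V^*-V^\pi\big]+\frac\zeta8V^*.
\]
\end{lemma}

\begin{theorem}\label{thm:opt}
Choose $\eta$ as in Appendix~\ref{app:main}; it depends only on $K,S,A,H,T$. With probability at least $1-\delta$, Algorithm~\ref{alg:sub} with \texttt{CMA} learners satisfies
\[
\Reg_{T,1-1/e}=O\Big(\iota^2\min\big\{\sqrt{KSAH^3T},\ K^3S^2A^2H^2\big\}+\iota^2KS^3AH^3\Big).
\]
With fixed-width \texttt{VSVI} learners it satisfies, with the same probability,
\[
\Reg_{T,1-1/e}=O\Big(\iota^3\min\big\{S\sqrt{KAH^3T},\ K^3S^3A^2H^2\big\}\Big).
\]
\end{theorem}

The proofs are in Appendix~\ref{app:opt}. Up to logarithms, the second bound is smaller than \eqref{eq:old} by at least $\sqrt{KH}$ for all parameter values, although its benchmark is stronger. We do not claim that Theorem~\ref{thm:opt} is minimax optimal. Whether $\tilde O(KSAH^2)$ is attainable in polynomial time at exactly $1-1/e$ remains open.

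\appendix
\section{Additional Related Work}\label{app:related}
For one agent with fixed rewards, the minimax ordinary regret is $\tilde\Theta(\min\{HT,\sqrt{SAH^3T}\})$ \cite{dom,zcld}. For changing rewards, Tiapkin et al.\ \cite{tcs} obtained $\tilde O(\sqrt{SAH^7T})$, and recent work reaches the leading term $\tilde O(\sqrt{SAH^3T})$ \cite{scm,lt,mz}. We claim no novelty for that rate. Summing such worst-case bounds over the agents would give $K\sqrt{SAH^3T}$. Our theorems need the form \eqref{eq:single}, either with no lower-order term or against adaptive rewards, so we prove Lemmas~\ref{lem:vsvi} and~\ref{lem:cma} in full.

Several of their ingredients are known. The union bound over schedules for \texttt{VSVI} adapts the profile argument of \cite{zcld}, which \cite{tcs} applied to changing rewards. Bonuses inversely proportional to the count appear in \cite{eqo}, and reusing test data until it raises an alarm is an idea from adaptive data analysis \cite{dwork}. \texttt{CMA} uses the occupancy confidence sets of \cite{rm}, the upper occupancy bounds of \cite{jin}, the log-barrier and record importance weights of \cite{llwz}, and a correction of doubly robust type \cite{jl}. The waiting action in our lower bound follows \cite{dom}.

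\section{Appendix for Section \ref{sec:single}}\label{app:single}
\subsection{High Probability Event for \texttt{VSVI}}
We first check that the while loop ends. We have $M_{3\lambda}\ge0$, $M_\lambda\le2H$ and $T\beta_j\ge2H$, so a test passes once $2^\ell\ge\iota+T$. Thus $\ell<\iota$ throughout. Also $j<\iota$, because $2^j\le T$.

Fix $v\in[0,H]^{\mS}$, $\theta\in\{\lambda,3\lambda\}$, and a list $B$ of $2^j$ pairs of independent draws from $P_x$. The variable $Y=v(y)-P_xv+\frac\theta2(v(y)-v(y'))^2$ satisfies $|Y|\le2H$, $\E Y=\theta\Var_xv$ and $\E Y^2\le3\Var_xv$. Apply Lemma~\ref{lem:conc}(i) to $\pm Y$ with parameter $\lambda/3$. With probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:dev}
\big|M_\theta(B,v)-P_xv-\theta\Var_xv\big|\le\lambda\Var_xv+t\beta_j.
\end{equation}

\begin{lemma}\label{lem:event}
In either case of Lemma~\ref{lem:vsvi}, w.h.p.\ there are numbers $W_{x,j}\ge0$ such that, for all $k$ and $x=(h,s,a)$,
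\begin{equation}\label{eq:sandwich}
0\le Q_k(x)-g_k(x)-P_xV_{k,h+1}\le4\lambda\Var_xV_{k,h+1}+b_k(x).
\end{equation}
Here $b_k(x)=W_{x,j}\beta_j$ if batch $j$ is current in round $k$, and $b_k(x)=H$ if no batch is current. Moreover, $\sum_{x,j}W_{x,j}$ is $O(D\iota^3)$ in case (a) and $O(SD\iota^2)$ in case (b).
\end{lemma}

\begin{proof}
By construction $0\le V_{k,h}\le H-h+1$. So \eqref{eq:sandwich} holds when no batch is current, and clipping at $H-h+1$ preserves both of its inequalities. It suffices to treat the unclipped estimate.

\paragraph{Step 1: Sample tables.}
For each $x$, draw in advance an infinite table of independent samples from $P_x$. Toss each coin at the start of its round. In a tails round, let the transition from $x$ be the next unused entry of its table. In a heads round, use separate randomness. This leaves the law of the run unchanged, and each buffer is a prefix of its table.

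Batches $0,\dots,j$ have at most $N/2$ entries in total, where $N=16\iota2^j$. If one is missing when the counter reaches $N$, then at least $N$ of the first $3N/2$ visits to $x$ got heads. The coins of successive visits are independent and fair, so Hoeffding's inequality bounds this probability by $e^{-N/12}\le e^{-\iota}$. Hence w.h.p.\ the run coincides with an \emph{ideal run} that reads its lists directly from the tables. We analyze the ideal run. It does not use the trajectories of tails rounds, so with oblivious rewards the tables affect it only through the quantities $M_\theta$. Steps 2--4 concern case (a).

\paragraph{Step 2: Test lists.}
Fix $(x,j,\ell)$, and modify the ideal run so that every test with $B_{x,j,\ell}$ is declared passed. The value functions of the modified run are independent of this list. So \eqref{eq:dev}, with $\theta=\lambda$ and $t=\iota$, holds for all of them except with probability $2Te^{-\iota}$. The two runs submit the same functions to the list up to and including its first rejection, after which the ideal run never uses it. Therefore w.h.p.\ every test performed satisfies
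\begin{equation}\label{eq:test}
P_xv\le M_\lambda(B_{x,j,\ell},v)+\iota\beta_j\le P_xv+2\lambda\Var_xv+2\iota\beta_j.
\end{equation}

\paragraph{Step 3: Training lists.}
A \emph{schedule} records, for every $k$ and $x$, the pair $(j,\ell)$ used to compute $Q_k(x)$, or the absence of a batch. For each $x$ this record is lexicographically nondecreasing in $k$ and has at most $\iota^2+1$ possible values. There are thus at most $(T+1)^{D\iota^2}\le e^{D\iota^3}$ schedules.

Fix a schedule $\omega$. Define $V^\omega_{k,h}$ by running the updates of $Q$, $V$ and $\pi$ with the pairs $(j,\ell)$ prescribed by $\omega$. By backward induction on $h$, all the functions $V^\omega_{k,h+1}$ depend only on training lists at steps after $h$. Let $\Theta^\omega_{x,j}$ be the least $t\ge0$ for which \eqref{eq:dev} holds with $B=B_{x,j}$, $\theta=3\lambda$ and every $v=V^\omega_{k,h+1}$, $k\le n$.

Given the lists at steps after $h$, the variables $\Theta^\omega_{x,j}$ at step $h$ are independent, and each exceeds $t$ with probability at most $2Te^{-t}$. So the conditional mean of each $e^{\Theta^\omega_{x,j}/2}$ is at most $1+2T$. Integrating out steps $1,\dots,H$ in this order gives
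\[
\E\exp\Big(\tfrac12\sum_{x,j}\Theta^\omega_{x,j}\Big)\le(1+2T)^{D\iota}.
\]
By Markov's inequality and a union bound, with probability at least $1-e^{-\iota}$ every schedule has $\sum_{x,j}\Theta^\omega_{x,j}=O(D\iota^3)$. Let $\Theta_{x,j}$ be the values for the realized schedule, for which $V^\omega=V$.

\paragraph{Step 4: Size of the bonuses.}
For every function $v$ submitted to batch $(x,j)$,
\[
P_xv+2\lambda\Var_xv-\Theta_{x,j}\beta_j\le M_{3\lambda}(B_{x,j},v)\le P_xv+4\lambda\Var_xv+\Theta_{x,j}\beta_j.
\]
By \eqref{eq:test}, a rejection at level $\ell$ forces $2^\ell<\Theta_{x,j}+2\iota$. So every level used satisfies $2^\ell\le2\Theta_{x,j}+4\iota$. This gives the upper bound in \eqref{eq:sandwich} with $W_{x,j}=3\Theta_{x,j}+4\iota$. The estimate finally used has passed a test, so \eqref{eq:test} gives the lower bound.

\paragraph{Step 5: Case (b).}
Rounding $v$ to multiples of $H/T$ changes both sides of \eqref{eq:dev} by $O(H/T)=O(\beta_j)$. A union bound over the $(T+1)^S$ rounded functions shows that w.h.p.\ \eqref{eq:dev} holds for all training lists and all $v$, with $t=O(S\iota)$. Taking this $t$ as the fixed width gives \eqref{eq:sandwich} with $W_{x,j}=2t$, however the rewards are chosen.
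\end{proof}

\subsection{Proof of Lemma \ref{lem:vsvi}}
\paragraph{Step 1: Optimism.}
Since $\pi_{n+1,h}(a|s)\le1$ and $\pi_1$ is uniform, $\sum_k(Q_k(x)-V_{k,h}(s))\le\lambda^{-1}\log A$ for all $x$. Insert the lower bound of \eqref{eq:sandwich}, multiply by $u(x)$, sum over $x$, and apply \eqref{eq:flow}. This gives
\begin{equation}\label{eq:optimism}
\sum_k\ip{u}{g_k}\le\sum_kV_{k,1}(\bar s)+\frac{H\log A}\lambda.
\end{equation}

\paragraph{Step 2: Total variance.}
Fix the functions of round $k$ and draw an auxiliary trajectory $x_1,\dots,x_H$ of $\pi_k$. By Jensen's inequality and \eqref{eq:sandwich},
\[
(Z_0,\dots,Z_{2H})=\big(V_{k,1}(\bar s),\,Q_k(x_1),\,V_{k,2}(s_2),\dots,Q_k(x_H),\,0\big)
\]
is a supermartingale with values in $[0,H]$. Conditioning on the path up to $Z_r$, we get
\[
\Var_r Z_{r+1}\le\E_rZ_{r+1}^2-Z_r^2+2H(Z_r-\E_rZ_{r+1}).
\]
Telescoping gives $\E\sum_r\Var_rZ_{r+1}\le2HZ_0$.

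At an action step, $Z_r-\E_rZ_{r+1}\le\lambda\Var_rZ_{r+1}$, because $e^y\le1+y+y^2$ for $|y|\le1$. At a transition step, \eqref{eq:sandwich} bounds the same difference by $g_k(x_h)+b_k(x_h)+4\lambda\Var_rZ_{r+1}$. Hence $Z_0\le\ip{d_k}{g_k+b_k}+8\lambda HZ_0$. Since $8\lambda H=\eta\le1/2$,
\begin{equation}\label{eq:accuracy}
V_{k,1}(\bar s)\le(1+2\eta)\ip{d_k}{g_k+b_k}.
\end{equation}

\paragraph{Step 3: Exploration cost.}
In round $k$ the counter $N(x)$ increases with conditional probability $d_k(x)/2$. It increases at most $16\iota2^j$ times while batch $j$ is current. By Lemma~\ref{lem:conc}(ii), w.h.p.\ the sum of $d_k(x)$ over these rounds is $O(\iota2^j)$. Likewise, the sum over rounds with no current batch is $O(\iota)$. Therefore
\[
\sum_k\ip{d_k}{b_k}=O\Big(DH\iota+\frac\iota\lambda\sum_{x,j}W_{x,j}\Big).
\]
Together with \eqref{eq:optimism}, \eqref{eq:accuracy} and Lemma~\ref{lem:event}, this proves both parts. \qed

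\subsection{The Learner \texttt{CMA}}\label{app:cma}
In this subsection and the next, $\lambda=\eta/H$, $\nu=\lambda/(40\iota)$ and $\xi=1/T$. Operations on vectors indexed by $\mX$ are coordinatewise.

Let $N_k(x)$ count the visits to $x$ before round $k$, and let $\widehat P_{k,x}$ be the empirical next-state distribution. Let $\mathcal P_k$ be the set of kernels $P'$ with
\[
\Big|\sqrt{P'_x(s')}-\sqrt{\widehat P_{k,x}(s')}\Big|\le\sqrt{\iota/N_k(x)}\qquad\text{for all }x,s',
\]
with no constraint at $x$ if $N_k(x)=0$. Put $\epsilon_k(x)=\min\{2,4S\iota/N_k(x)\}$. Let $\Omega_k$ be the set of occupancy measures of all policies under all kernels in $\mathcal P_k$. The constraints on $P'$ are intervals, so they are linear in the flow variables $q(x)P'_x(s')$. Hence $\Omega_k$ is the projection of a polytope with polynomially many constraints.

Let $\psi(q)=-\sum_x\log(q(x)+\xi)$, with Bregman divergence $B_\psi$, and let $q_1$ minimize $\psi$ on $\Omega_1$. Round $k$ proceeds as follows.
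\begin{enumerate}
\item Choose $\pi_k$ and $P_k\in\mathcal P_k$ with occupancy measure $q_k$, and execute $\pi_k$. Let $\overline q_k(x)$ and $\underline q_k(x)$ be the largest and smallest probabilities that $\pi_k$ visits $x$ under a kernel in $\mathcal P_k$. Put $p_k=\overline q_k+\xi$ and $\rho_k=\max_{j\le k}1/p_j$, with $\rho_0=0$.
\item Let $V_{k,h}$ be the value function of $\pi_k$ under $P_k$ and $g_k$. Define
\begin{gather*}
\Adv_k(x)=g_k(x)+P_{k,x}V_{k,h+1}-V_{k,h}(s),\qquad
\chi_k(x,s')=V_{k,h+1}(s')-P_{k,x}V_{k,h+1},\\
\sigma_k^2(x)=\sum_{s'}P_{k,x}(s')\chi_k(x,s')^2,\qquad w_k=2\sigma_k^2+2H^2\epsilon_k.
\end{gather*}
\item With $s_{h+1}$ the state observed in $\tau_k$, set $\widehat\Lambda_k(x)=\I[x\in\tau_k]\,\chi_k(x,s_{h+1})/p_k(x)$. Let $b_k$ be the sum of
\[
b_k^{(1)}=\big(1-\underline q_k/p_k\big)H\sqrt{\epsilon_k},\qquad b_k^{(2)}=\lambda w_k,\qquad b_k^{(3)}=\frac{2\iota}\lambda(\rho_k-\rho_{k-1}).
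\]
\item Put $y_k=\Adv_k+\widehat\Lambda_k+b_k$. Let $q_{k+1}$ maximize $\nu\ip q{y_k}-B_\psi(q,q_k)$ over $\Omega_{k+1}$.
\end{enumerate}
The bounds $\overline q_k$ and $\underline q_k$ are computed by backward dynamic programming. The optimization problems are convex programs with Hessian norm at most $T^2$. The Frank--Wolfe method therefore finds, in polynomial time, feasible points that satisfy the first-order optimality conditions up to $\nu/T$. These errors add $O(1)$ to \eqref{eq:omd} below, and we omit them.

\subsection{Proof of Lemma \ref{lem:cma}}
Let $\E_k$ condition on everything before $\tau_k$, including $g_k$. Put $\Lambda_k(x)=(P_x-P_{k,x})V_{k,h+1}$. The Hellinger distance $\hel$ is defined in Appendix~\ref{app:tech}.

\paragraph{Step 1: Model error.}
The Chernoff bound and the inequality $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ show that w.h.p.\ $P\in\mathcal P_k$ for all $k$. On this event, $u\in\Omega_k$ and $\underline q_k\le d_k\le p_k$. Also $\hel^2(P_x,P'_x)\le\epsilon_k(x)$ for all $P'\in\mathcal P_k$. By Lemma~\ref{lem:hel}(i),
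\begin{equation}\label{eq:moments}
|\Lambda_k|\le H\sqrt{\epsilon_k},\qquad\E_k\widehat\Lambda_k=\frac{d_k}{p_k}\Lambda_k,\qquad\E_k\widehat\Lambda_k^2\le\frac{w_k}{p_k}.
\end{equation}
Let $\kappa_k=8\ip{d_k}{\epsilon_k}$. By Lemma~\ref{lem:hel}(ii), the trajectory laws of $\pi_k$ under $P$ and under any $P'\in\mathcal P_k$ have squared Hellinger distance at most $\kappa_k$. Harmonic sums give $\sum_k\sum_{x\in\tau_k}\epsilon_k(x)=O(SD\iota^2)$. So, by Lemma~\ref{lem:conc}(ii), w.h.p.
\begin{equation}\label{eq:kappa}
\sum_k\kappa_k=O(SD\iota^2).
\end{equation}

\paragraph{Step 2: The comparator.}
Fix $x$ and a power of two $\rho\in[1/2,2T]$. Apply Lemma~\ref{lem:conc}(i) to $-\widehat\Lambda_k(x)\,\I[1/p_k(x)\le\rho]$, which is bounded by $H\rho$, with parameter $\lambda/\rho$. After a union bound we may take $\rho\in[\rho_n(x),2\rho_n(x)]$. By \eqref{eq:moments}, w.h.p.\ at every $x$,
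\[
\sum_k\Big(\frac{d_k}{p_k}\Lambda_k-\widehat\Lambda_k\Big)\le\lambda\sum_kw_k+\frac{2\iota\rho_n}\lambda=\sum_k\big(b_k^{(2)}+b_k^{(3)}\big).
\]
Also $(1-d_k/p_k)\Lambda_k\le b_k^{(1)}$. Hence $\sum_ky_k\ge\sum_k(\Adv_k+\Lambda_k)$.

Now $(\Adv_k+\Lambda_k)(x)=g_k(x)+P_xV_{k,h+1}-V_{k,h}(s)$. Moreover $\ip{d_k}{\Adv_k}=\ip{q_k}{\Adv_k}=0$, since $\Adv_k$ has mean zero under $\pi_k$ at each state. Applying \eqref{eq:flow} to $u$ and to $d_k$ yields
\begin{equation}\label{eq:comp}
\sum_k\ip{u-d_k}{g_k}\le\sum_k\ip u{y_k}-\sum_k\ip{d_k}{\Lambda_k}.
\end{equation}

\paragraph{Step 3: The learner.}
Define
\[
\Xi=\sum_k\Big[\ip{p_k}{b_k^{(1)}+b_k^{(3)}}+\lambda\ip{q_k+\xi}{\Adv_k^2+w_k}\Big].
\]
Since $\underline q_k\le q_k\le p_k$, each coordinate of $q_k\widehat\Lambda_k$ is bounded by $H$. By \eqref{eq:moments}, its conditional second moment is at most $q_kw_k$, and its conditional mean is
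\[
\frac{q_k}{p_k}d_k\Lambda_k\le d_k\Lambda_k+p_kb_k^{(1)}.
\]
Apply Lemma~\ref{lem:conc}(i) with parameter $\lambda$ to each coordinate, and add the bonuses. W.h.p.,
\begin{equation}\label{eq:learner}
\sum_k\ip{q_k}{y_k}\le\sum_k\ip{d_k}{\Lambda_k}+2\Xi+D\iota/\lambda.
\end{equation}

\paragraph{Step 4: Mirror ascent.}
We have $q_k+\xi\le p_k\le2$ and $w_k\le6H^2$, and $\rho_k=1/p_k$ wherever $\rho_k>\rho_{k-1}$. Therefore
\begin{equation}\label{eq:range}
\nu(q_k+\xi)\big(|\Adv_k|+|\widehat\Lambda_k|+b_k\big)\le\nu(18H+2\iota/\lambda)\le\tfrac12.
\end{equation}
First-order optimality gives $B_\psi(u,q_1)\le\psi(u)-\psi(q_1)\le D\log(1+T)$ and
\[
\nu\ip{u-q_{k+1}}{y_k}\le B_\psi(u,q_k)-B_\psi(u,q_{k+1})-B_\psi(q_{k+1},q_k).
\]
Put $t=\nu(q_k+\xi)y_k$ and $r=(q_{k+1}+\xi)/(q_k+\xi)$. Each coordinate contributes
\[
t(r-1)-(r-1-\log r)\le-t-\log(1-t)\le t^2
\]
to $\nu\ip{q_{k+1}-q_k}{y_k}-B_\psi(q_{k+1},q_k)$, where we used $|t|\le1/2$. Summing over $k$,
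\begin{equation}\label{eq:omd}
\sum_k\ip{u-q_k}{y_k}\le\frac{D\iota}\nu+\nu\sum_k\ip{(q_k+\xi)^2}{y_k^2}.
\end{equation}
Use $y_k^2\le3(\Adv_k^2+b_k^2+\widehat\Lambda_k^2)$. The first term contributes $O(\Xi)$ to \eqref{eq:omd}, and by \eqref{eq:range} so does the second. Each coordinate of $(q_k+\xi)^2\widehat\Lambda_k^2$ lies in $[0,H^2]$ and has conditional mean at most $(q_k+\xi)w_k$. By Lemma~\ref{lem:conc}(ii), the third term contributes $O(\Xi+\nu DH^2\iota)$ w.h.p. Combining \eqref{eq:comp}, \eqref{eq:learner} and \eqref{eq:omd},
\begin{equation}\label{eq:almost}
\sum_k\ip{u-d_k}{g_k}=O(\Xi+D\iota^2/\lambda).
\end{equation}

\paragraph{Step 5: Bounding $\Xi$.}
First, $\sum_kp_k(\rho_k-\rho_{k-1})=\sum_k(1-\rho_{k-1}/\rho_k)\le1+\log(2T)$. So the bonuses $b_k^{(3)}$ contribute $O(D\iota^2/\lambda)$.

Second, let $d_k(h,s)=\sum_ad_k(h,s,a)$. Lemma~\ref{lem:hel}(i), applied to the indicator of visiting $(h,s)$, gives
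\[
\overline q_k(x)-\underline q_k(x)\le\pi_{k,h}(a|s)\big(4\sqrt{d_k(h,s)\kappa_k}+\kappa_k\big).
\]
By Cauchy--Schwarz, $\sum_x\pi_{k,h}(a|s)\sqrt{d_k(h,s)\epsilon_k(x)}\le\sqrt{SH\ip{d_k}{\epsilon_k}}$. Hence
\[
\ip{p_k}{b_k^{(1)}}=H\ip{\overline q_k-\underline q_k+\xi}{\sqrt{\epsilon_k}}=O(SH^2\kappa_k+DH\xi).
\]

Third, under $(\pi_k,P_k)$ the centered return equals $\sum_h(\Adv_k(x_h)+\chi_k(x_h,s_{h+1}))$, a sum of $2H$ martingale differences. Thus $\ip{q_k}{\Adv_k^2+\sigma_k^2}$ is the variance of the return, which is at most $H\ip{q_k}{g_k}$. Lemma~\ref{lem:hel}(i) gives
\[
\ip{q_k}{g_k}\le2\ip{d_k}{g_k}+2H\kappa_k,\qquad \ip{q_k}{\epsilon_k}\le2\ip{d_k}{\epsilon_k}+4H\kappa_k.
\]
It follows that
\[
\lambda\ip{q_k+\xi}{\Adv_k^2+w_k}\le4\eta\ip{d_k}{g_k}+O(H^2\kappa_k+DH\xi).
\]
With \eqref{eq:kappa}, these three estimates give $\Xi\le4\eta\sum_k\ip{d_k}{g_k}+O(D\iota^2/\lambda+S^2H^2D\iota^2)$. Substituting into \eqref{eq:almost} proves the lemma. \qed

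\section{Appendix for Section \ref{sec:color}}\label{app:color}
\subsection{Proof of Theorem \ref{thm:color}}
If $m>T$, the claim follows from $\Reg_{T,\alpha}\le HT$. Assume $m\le T$, and write $\mathsf E=O(SAH^2\iota^4/\eta)$.

\paragraph{Step 1: The rewards are oblivious.}
Give each learner an independent source of randomness for its coins, actions and transitions. Fix $(c,i)$, and condition on all colors and on the sources of all earlier learners. By induction along the order, this determines the entire behavior of the earlier learners. It therefore determines both the episodes in which $(c,i)$ is active and the rewards it receives. Its own source remains independent, so Lemma~\ref{lem:vsvi}(a) applies.

Let $d_i^k$ be the occupancy measure of the policy that agent $i$ executes in episode $k$. Define
\[
U_c^k=\sum_i\I[c_i^k=c]\,\ip{u_i}{g^k_{c,i}},\qquad L_c^k=\sum_i\I[c_i^k=c]\,\ip{d_i^k}{g^k_{c,i}}.
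\]
W.h.p., $\sum_kU_c^k\le(1+2\eta)\sum_kL_c^k+K\mathsf E$ for every $c$.

Now let $\E_k$ condition only on the history before the colors of episode $k$ are drawn. Both variables lie in $[0,KH]$, so Lemma~\ref{lem:conc}(ii) gives w.h.p.
\begin{equation}\label{eq:UL}
\mu\sum_k\E_kU_c^k\le\sum_k\E_kL_c^k+O(K\mathsf E),\qquad\mu=\frac{1-\eta}{(1+\eta)(1+2\eta)}\ge1-4\eta.
\end{equation}

\paragraph{Step 2: Progress of one color.}
Let $F_c^k=\sum_hf(\{(s_h^j,a_h^j):c_j^k\le c\})$ in episode $k$, and put $\Phi_c=\sum_k\E_kF_c^k$. Given the history and the colors, the trajectory of agent $i$ is independent of $g^k_{c,i}$. The realized marginal gains of the agents of color $c$ telescope, so
\[
\E_kL_c^k=\E_k[F_c^k-F_{c-1}^k].
\]
Given the history, $g^k_{c,i}$ involves only the other agents and is independent of $c_i^k$. The set that defines it is contained in the set that defines $F_c^k$. By submodularity, \eqref{eq:cover} and monotonicity,
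\[
\E_kU_c^k=\frac1m\E_k\sum_i\ip{u_i}{g^k_{c,i}}\ge\frac1m\big(V^*-\E_kF_c^k\big).
\]
Substituting both relations into \eqref{eq:UL} gives
\[
(1+\mu/m)(TV^*-\Phi_c)\le TV^*-\Phi_{c-1}+O(K\mathsf E).
\]

\paragraph{Step 3: Final bound.}
Iterate over $c$ and use $\Phi_0\ge0$. Since
\[
(1+\mu/m)^{-m}\le e^{-1+4\eta+1/(2m)}\le 1/e+0.9\gamma,
\]
we obtain $\Phi_m\ge(1-1/e-0.9\gamma)TV^*-O(mK\mathsf E)$. Finally, $\E_kV^{\pi^k}=\E_kF_m^k\le V^*$. By Lemma~\ref{lem:conc}(ii), w.h.p.\ $\sum_kV^{\pi^k}\ge\Phi_m-\eta TV^*-H\iota/\eta$. As $\eta=\gamma/10$, the regret is $O(mK\mathsf E)=O(KSAH^2\iota^4/\gamma^2)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
The states are a start, an absorbing goal, an absorbing sink, and $S'=S-3\ge S/4$ \emph{locks}. Let $f(Z)=1$ if some pair in $Z$ has the goal as its state, and $f(Z)=0$ otherwise. This function is monotone and submodular. Put
\[
M=(\lfloor H/2\rfloor-1)(A-1)\ge\frac{AH}{10}\ge\frac{16}\alpha,\qquad p=\min\Big\{\frac1K,\ \frac{\alpha MS'}{16T}\Big\}.
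\]
At step $1$, whatever its action, each agent moves from the start to each lock with probability $p/S'$, and to the sink with probability $1-p$. In a lock, action $1$ waits. Each agent--lock pair has a \emph{key} $(h,a)$ with $2\le h\le\lfloor H/2\rfloor$ and $a\ne1$. Keys are drawn once, independently and uniformly among the $M$ candidates. Playing $a$ at step $h$ leads to the goal. Any other non-waiting move leads to the sink.

A policy that knows the keys earns at least $H/2$ whenever some agent enters a lock. Since $Kp\le1$,
\[
V^*\ge\frac H2\big(1-(1-p)^K\big)\ge\frac{HKp}4.
\]

Fix an agent and a lock. Condition on all first-step transitions, all other keys, and the algorithm's randomness. Until this lock is first opened, the run agrees with the run in which it has no key. That run tests at most one candidate per visit, in an order that does not depend on the key. So the lock is opened within its first $N$ visits with probability at most $N/M$.

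Visits occur independently across episodes with probability $p/S'$. The probability that the agent visits and opens this lock in a given episode is therefore at most
\[
\frac p{S'}\cdot\frac{1+Tp/S'}M\le\frac p{S'}\cdot\frac\alpha8.
\]
Summing over agents and locks gives $\E V^{\pi^k}\le\alpha HKp/8$. Averaged over the keys,
\[
\E\,\Reg_{T,\alpha}\ge\frac{\alpha HKpT}8=\min\Big\{\frac{\alpha HT}8,\ \frac{\alpha^2HKMS'}{128}\Big\}.
\]
Some fixed choice of keys attains this bound, and $MS'\ge SAH/40$. \qed

\section{Appendix for Section \ref{sec:opt}}\label{app:opt}
\subsection{Proof of Lemma \ref{lem:margin}}
Fix a step $h$ and drop it from the notation. Let $X_i\sim d_i$ be the agents' independent pairs, and write $X_R=\{X_i:i\in R\}$ and $X=X_{[K]}$. Take $O=O_h$ independent of $X$ and $R$. Put $v=\E f(X)$ and $v^*=\E f(O)$. For a fixed sampling rate $z$, define
\[
U(z)=\sum_{i,y}u_i(y)\,\E\Delta f(X_R,y),\qquad L(z)=\sum_{i,y}d_i(y)\,\E\Delta f(X_R,y).
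\]
We will show that
\begin{equation}\label{eq:goal}
\int_0^1e^{z-1}L\,dz\le v,\qquad\int_0^1e^{z-1}(U-L)\,dz\ge(1-1/e)v^*-v+\zeta\big(v-v^*/2\big).
\end{equation}
The last expression equals $(1-\zeta)[(1-1/e)v^*-v]+\zeta(1/2-1/e)v^*$, and $1/2-1/e>1/8$. So the lemma follows by summing over $h$.

Adding a positive constant to $f$ leaves $U$ and $L$ unchanged and weakens both inequalities. We may thus assume $f(\emptyset)=0$. For fixed $X_1,\dots,X_K$, let $\phi(z)=\E_Rf(X_R)$. Then $\phi(0)=0$, $\phi(1)=f(X)$, and
\[
\phi'(z)=\sum_i\E_R\,\Delta f(X_{R\setminus i},X_i)\ge0.
\]
Let $\vartheta=1/(2KSA)$, and let $G$ be the event that $d_i(X_i)\ge\vartheta$ for all $i$. Then $\Pr(G^c)\le KSA\vartheta=1/2$.

\paragraph{Step 1: Frequent pairs.}
The gain $\Delta f(X_R,y)$ is at most $\Delta f(X_{R\setminus i},y)$, and it vanishes if $i\in R$ and $X_i=y$. That event has probability $zd_i(y)$ and is independent of $X_{R\setminus i}$. Hence
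\begin{equation}\label{eq:L}
L(z)\le\sum_i\E\big[(1-zd_i(X_i))\,\Delta f(X_{R\setminus i},X_i)\big]\le\E\big[(1-z\vartheta\I_G)\,\phi'(z)\big].
\end{equation}
This already gives the first inequality of \eqref{eq:goal}. The set $R$ is empty with probability $(1-z)^K$, so $f(X)-\phi(z)\ge(1-z)^Kf(X)$. Using $e^{z-1}\ge1/e$ and integrating by parts,
\begin{equation}\label{eq:frequent}
\vartheta\int_0^1ze^{z-1}\phi'(z)\,dz\ge\frac\vartheta e\int_0^1\big(f(X)-\phi(z)\big)dz\ge\frac{\vartheta f(X)}{e(K+1)}=\zeta f(X).
\end{equation}

\paragraph{Step 2: Rare pairs.}
Let $J=\E[f(O\cup X)-f(O)]\ge0$. By submodularity,
\[
\E[f(O\cup X_R)-f(O)]=\sum_iz\,\E\Delta f(O\cup X_{R\cap[i-1]},X_i)\ge z\sum_i\E\Delta f(O\cup X_{[i-1]},X_i)=zJ.
\]
With \eqref{eq:cover}, this gives
\begin{equation}\label{eq:U}
U(z)\ge v^*-\E\phi(z)+zJ.
\end{equation}
By monotonicity and the independence of $O$ and $G$,
\begin{equation}\label{eq:rare}
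J\ge\E\big[\I_{G^c}(f(X)-f(O))\big]\ge\E[\I_{G^c}f(X)]-v^*/2.
\end{equation}

\paragraph{Step 3: Integration.}
We have $\int_0^1e^{z-1}(\phi+\phi')\,dz=f(X)$ and $\int_0^1ze^{z-1}dz=1/e\ge\zeta$. By \eqref{eq:L}, \eqref{eq:frequent} and \eqref{eq:U},
\[
\int_0^1e^{z-1}(U-L)\,dz\ge(1-1/e)v^*-v+\zeta J+\zeta\,\E[\I_Gf(X)].
\]
Inserting \eqref{eq:rare} proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:opt}}\label{app:main}
By Lemmas~\ref{lem:cma} and~\ref{lem:vsvi}(b), each learner satisfies \eqref{eq:single} w.h.p.\ with $\mathsf E=O(\iota^r(\Gamma H/\eta+\Gamma'))$, where
\[
(r,\Gamma,\Gamma')=\begin{cases}(2,\ SAH,\ S^3AH^3)&\text{for \texttt{CMA}},\\(3,\ S^2AH,\ 0)&\text{for fixed-width \texttt{VSVI}}.\end{cases}
\]
The lemmas apply because $g_t$ is fixed before the second episode of round $t$.

Let $n=\lfloor T/2\rfloor$, and let $d_i^t$ be the occupancy measure of agent $i$ in round $t$. Put $U_t=\sum_i\ip{u_i}{g_t}$ and $L_t=\sum_i\ip{d_i^t}{g_t}$, both in $[0,KH]$. Summing \eqref{eq:single} over the agents gives $\sum_tU_t\le(1+C_1\eta)\sum_tL_t+K\mathsf E$. Let $\E_t$ condition on the history before round $t$. By Lemma~\ref{lem:conc}(ii), w.h.p.
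\[
\sum_t\E_t[U_t-L_t]\le C_2\eta\sum_t\E_tL_t+O(K\mathsf E)
\]
for an absolute constant $C_2\ge1$. Applying both parts of Lemma~\ref{lem:margin},
\begin{equation}\label{eq:final}
(1-\zeta)\sum_t\big[(1-1/e)V^*-V^{\pi^{(t)}}\big]\le(C_2\eta-\zeta/8)\,nV^*+O(K\mathsf E).
\end{equation}
Choose
\[
\eta=\min\{1/2,\eta_0\},\qquad\eta_0=\max\Big\{\sqrt{K\Gamma/T},\ \frac\zeta{8C_2}\Big\}.
\]
If $\eta_0>1/2$, then $\eta_0=\sqrt{K\Gamma/T}$, and the regret is at most $HT\le2K\Gamma H/\eta_0$. Otherwise $\eta=\eta_0$. The first term on the right of \eqref{eq:final} is then either zero or at most $C_2\eta_0HT=C_2K\Gamma H/\eta_0$, according to which term attains the maximum. Each policy is played twice, and a leftover episode costs at most $H$. In all cases,
\[
\Reg_{T,1-1/e}=O\big(\iota^r(K\Gamma H/\eta_0+K\Gamma')\big)=O\Big(\iota^r\min\big\{H\sqrt{K\Gamma T},\ K\Gamma H/\zeta\big\}+\iota^rK\Gamma'\Big).
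\]
Since $1/\zeta=O(K^2SA)$, both bounds follow. \qed

\section{Technical Lemmas}\label{app:tech}
Both lemmas are known, and we include short proofs. Part (ii) of Lemma~\ref{lem:hel} is the subadditivity inequality of \cite{jayram,fhqr}, with a different constant.

\begin{lemma}[Freedman-type inequalities]\label{lem:conc}
Let $Y_1,\dots,Y_n$ be adapted with $|Y_k|\le B$, and let $\E_k$ condition on the past.
\begin{enumerate}
\item[(i)] For a parameter $\theta\in(0,1/B]$ and $t>0$, with probability at least $1-e^{-t}$,
\[
\sum_k(Y_k-\E_kY_k)\le\theta\sum_k\E_kY_k^2+t/\theta.
\]
\item[(ii)] If $Y_k\ge0$ and $\eta\in(0,1]$, then with probability at least $1-2e^{-\iota}$,
\[
\Big|\sum_k(Y_k-\E_kY_k)\Big|\le\eta\sum_k\E_kY_k+B\iota/\eta.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\sum_k(\theta Y_k-\theta\E_kY_k-\theta^2\E_kY_k^2)$ is a supermartingale. Markov's inequality gives (i). For (ii), apply (i) to $\pm Y_k$ with $\theta=\eta/B$, and use $Y_k^2\le BY_k$.
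\end{proof}

For distributions on a finite set, let $\hel^2(\mu,\mu')=\sum_y(\sqrt{\mu(y)}-\sqrt{\mu'(y)})^2$.

\begin{lemma}[Hellinger distance]\label{lem:hel}
\leavevmode
\begin{enumerate}
\item[(i)] If $0\le\varphi\le B$, then
\[
|\E_\mu\varphi-\E_{\mu'}\varphi|\le B\,\hel(\mu,\mu'),\qquad \big|\sqrt{\E_\mu\varphi}-\sqrt{\E_{\mu'}\varphi}\big|\le\sqrt B\,\hel(\mu,\mu').
\]
In particular, $\E_{\mu'}\varphi\le2\E_\mu\varphi+2B\,\hel^2(\mu,\mu')$.
\item[(ii)] Let $\mathbb P$ and $\mathbb P'$ be the trajectory laws of one policy under kernels $P$ and $P'$, and let $d$ be its occupancy measure under $P$. Then $\hel^2(\mathbb P,\mathbb P')\le8\sum_xd(x)\,\hel^2(P_x,P'_x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Cauchy--Schwarz, total variation distance is at most $\hel$, which gives the first inequality. The second is the Euclidean triangle inequality for the vectors $\sqrt{\mu\varphi}$ and $\sqrt{\mu'\varphi}$.

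(ii) Under $\mathbb P$, let $r_h=\sqrt{P'_{x_h}(s_{h+1})/P_{x_h}(s_{h+1})}$ and $m_h=r_1\cdots r_h$, with $m_0=1$. Since $1-m\le\frac4{1+m}-2$ for $m\ge0$,
\[
\hel^2(\mathbb P,\mathbb P')=2\,\E[1-m_H]\le8\,\E\Big[\frac1{1+m_H}-\frac1{1+m_0}\Big].
\]
With $m=m_{h-1}$ and $r=r_h$,
\[
\frac1{1+mr}-\frac1{1+m}=\frac{m(1-r)}{(1+m)^2}+\frac{m^2(1-r)^2}{(1+m)^2(1+mr)}.
\]
Given the path up to $x_h$, we have $\E[1-r]=\frac12\hel^2(P_{x_h},P'_{x_h})$ and $\E(1-r)^2\le\hel^2(P_{x_h},P'_{x_h})$. As $m/2+m^2\le(1+m)^2$, the conditional mean of this increment is at most $\hel^2(P_{x_h},P'_{x_h})$. Summing over $h$ completes the proof.
\end{proof}

\end{document}
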